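# A Realizable Asymmetric Critic Suffices to Learn Optimal History-Dependent Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric actor-critic algorithms train a policy that sees only observations with a critic that also sees the state. Existing guarantees keep error terms caused by the actor's limited information, or rely on a model or on structural assumptions about the environment. We prove that an expressive critic can replace these assumptions. Suppose that a class of critics described by $n$ bits approximates the asymmetric Q-functions, and that an exploratory policy covers the states and actions of an optimal policy. Then a near-optimal history-dependent policy can be learned from a number of episodes that is polynomial in $n$ and independent of the number of states and of the memory length. The class is arbitrary and need not be closed under Bellman updates. For linear critics, coverage is unnecessary. Without the state, every algorithm needs exponentially many episodes under the same assumptions. The guarantees concern samples, not running time.

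## 1. Introduction

In a partially observable environment, a reinforcement learning agent must act from its history of observations. During training, however, the state is often available, for instance from a simulator. Asymmetric actor-critic algorithms give this state to the critic, which is discarded at deployment (Pinto et al., 2018). Their gradients are unbiased when the critic also receives the history or the actor's memory (Baisero & Amato, 2022; Louette et al., 2026). Unbiasedness does not say what the state makes learnable.

Lambrechts, Ernst & Mahajan (2025) addressed this question for a linear critic and a fixed agent state, under a concentrability assumption. They showed that the aliasing terms in the symmetric bound of Cayci et al. (2024) disappear from its asymmetric counterpart. Their bound still contains the error of regressing a state-dependent advantage on features that ignore the state, which more data does not remove. It also competes only with policies that use the given agent state. They left nonlinear critics and recurrent actors for future work.

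With full observability, the corresponding theory is classical. A critic class that represents the Q-functions of all policies, together with coverage, yields a globally optimal policy (Kakade & Langford, 2002; Bagnell et al., 2003; Agarwal et al., 2021). These arguments improve the policy state by state, which a partially observing actor cannot do. Evaluating policies one at a time is too costly, and fitting Bellman updates off-policy can amplify errors exponentially (Wang et al., 2021).

We prove that the classical sample-complexity conclusion nevertheless survives partial observability when the critic is asymmetric.

- **Arbitrary critics.** Realizability and coverage of environment states give a near-optimal history-dependent policy from polynomially many episodes (Theorem 2 and Corollary 1). For recurrent actors and critics, their description length can replace the number of observations.
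- **Linear critics.** Realizability alone suffices (Theorem 3).
- **Necessity.** Both results fail for symmetric learners, and the first fails without coverage (Theorem 4).

The starting point is that a controller can randomize its own memory, so its Q-functions generate a convex set. A convex set approximated by $2^n$ functions is close to a linear space of dimension less than $n$ (Theorem 1). Our algorithm finds policies whose Q-functions span this unknown space, and expresses all other policies through them.

The closest guarantees with privileged information are those of Lee et al. (2023) and Cai et al. (2024). The former treat tabular problems, or use model classes for transitions and emissions together with a rank condition. The latter assume a deterministic filter or a tabular observable environment. Uehara et al. (2022) give a model-free actor-critic for finite-memory policies when the Bellman errors of all candidate critics have low rank. These works handle exploration, whereas Theorem 2 assumes coverage, but it needs none of their structural conditions. Coverage without a critic class does not suffice for policy search (Krishnamurthy et al., 2025). For linear Q-functions, Weisz et al. (2023) treat the fully observable case, and Karimi & Tan (2025) prove computational hardness for restricted policy classes.

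Several of our tools are borrowed. Growing a table of experiments until it is closed comes from automata learning (Angluin, 1987; Beimel et al., 2000). Liu & Moitra (2025) and Golowich et al. (2025) control errors in low-rank sequence models with convex programs, and the latter enlarge a spanning set when such a program fails. We also use maximal-volume submatrices (Goreinov & Tyrtyshnikov, 2001), barycentric spanners (Awerbuch & Kleinberg, 2008), and pairwise sign tests (Yatracos, 1985).

Section 2 defines the setting, Section 3 presents the algorithm, and Section 4 states the bounds. Section 5 concludes, and the appendices contain the proofs.

## 2. Background

### 2.1. Partially Observable Markov Decision Process

We consider a POMDP with finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, and a discount factor $\gamma\in[0,1)$. The state $S_t$ emits an observation $O_t$. The action $A_t$ then produces a state $S_{t+1}$ and a reward $R_t\in[0,1]$. We write $X_t=(S_t,A_t)$ and $\mathcal X=\mathcal S\times\mathcal A$. A policy $\pi$ has normalized return and visitation distribution
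$$J(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi[R_t],\qquad d^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\pi(X_t=x).$$
For a distribution $\nu$ on $\mathcal X$, we use the weighted $\ell_1$-norm $\|f\|_\nu=\sum_x\nu(x)|f(x)|$.

A learner runs episodes from the initial distribution and sees observations and rewards. An *asymmetric* learner is also told the states after each episode, and a *symmetric* learner is not. Stopping at step $t$ with probability $(1-\gamma)\gamma^t$ gives a sample from $d^\pi$. The reward at that step is an unbiased estimate of the return, which we call a *sampled return*. Our algorithms use episodes of expected length $O(1/(1-\gamma))$.

We describe all candidate policies by one known *controller*. It has a finite set $\mathcal Z$ of nodes and draws
$$(A_t,Z_t)\sim U(\cdot\mid Z_{t-1},O_t).$$
Each starting node $Z_{-1}=z$ defines a policy, also denoted by $z$. Two examples matter.

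- In the *universal controller* of depth $H$, the nodes are all deterministic policy trees of depth at most $H$. The tree of depth zero repeats a fixed action.
- In a *recurrent controller*, a node consists of the weights and the memory of a finite-precision network. This includes agent-state policies with a learned update rule.

### 2.2. Asymmetric Q-function

Let $\mathcal Q^z(s,a)$ be the normalized return from taking action $a$ in state $s$ and then running the controller from node $z$. It is the asymmetric Q-function with its memory argument held fixed, or an $\alpha$-vector in the sense of Smallwood & Sondik (1973).

A *rule* is a map $u:\mathcal O\to\Delta(\mathcal A\times\mathcal Z)$. It chooses the next action and node from the next observation, after which the controller resumes. Its Q-function is
$$\mathcal Q^u(x)=\mathbb E\big[(1-\gamma)R+\gamma\,\mathcal Q^{Z'}(S',A')\,\big|\,X=x\big],\qquad (A',Z')\sim u(\cdot\mid O').$$
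This function is affine in $u$, and node $z$ corresponds to the rule $U(\cdot\mid z,\cdot)$. Hence
$$\mathcal D=\{\mathcal Q^u-\mathcal Q^{u'}:u,u'\text{ rules}\}$$
is a compact, convex and symmetric subset of $[-1,1]^{\mathcal X}$.

For any family $h=(h^z)_{z\in\mathcal Z}$ of functions on $\mathcal X$, define its backup, residual and predicted return by
$$(\mathsf Th)^z(x)=\mathbb E\big[(1-\gamma)R+\gamma h^{Z'}(X')\,\big|\,x,z\big],\qquad \rho_h^z=h^z-(\mathsf Th)^z,\qquad J_h(z)=\mathbb E^z\big[h^{Z_0}(X_0)\big].$$
The family $(\mathcal Q^z)_z$ has zero residual. Let $\pi$ be a *mixture of nodes*, that is, a policy that starts from a random node. Writing $d^\pi$ also for the visitation distribution of $(X_t,Z_t)$, a telescoping sum gives
$$(1-\gamma)\big(J_h(\pi)-J(\pi)\big)=\mathbb E_{(X,Z)\sim d^\pi}\big[\rho_h^Z(X)\big].\tag{1}$$

### 2.3. Critic Classes and Coverage

The learner knows a class $\mathcal F\subseteq[0,1]^{\mathcal X}$ with $|\mathcal F|\le2^n$, for an integer $n\ge1$. It also knows a class $\mathcal G$ of critics $g:\mathcal Z\to\mathcal F$. The approximation error is
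$$\epsilon_{\rm app}=\max\Big\{\max_u\min_{f\in\mathcal F}\|f-\mathcal Q^u\|_\infty,\ \min_{g\in\mathcal G}\max_z\|g(z)-\mathcal Q^z\|_\infty\Big\}.$$
One may always take $\mathcal G$ to be all maps, which makes the second term redundant. For a recurrent critic, $\mathcal F$ is obtained by fixing the weights and the memory input. A class that is Lipschitz in $p$ bounded parameters can be discretized to accuracy $\epsilon$ with $n=O(p\log(1/\epsilon))$.

For example, suppose that a known class $\Psi$ contains an encoder $\psi:\mathcal S\to\{1,\dots,m\}$ such that the law of $(R,O',\psi(S'))$ depends only on $(\psi(s),a)$. Every $\mathcal Q^u$ is then a table composed with $\psi$, so $n=O(\log|\Psi|+m|\mathcal A|\log(1/\epsilon_{\rm app}))$ suffices. The transition matrix on $\mathcal S$ may still have arbitrarily large rank.

Finally, the learner has an exploratory policy with visitation distribution $\mu$ on $\mathcal X$. For $C\ge0$, the coverage error of a policy $\pi$ is
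$$\epsilon_{\rm cov}(\pi,C)=\max_{D\in\mathcal D}\big(\|D\|_{d^\pi}-C\|D\|_\mu\big)\ \le\ \sum_x\big(d^\pi(x)-C\mu(x)\big)_+.\tag{2}$$
It vanishes when $d^\pi\le C\mu$. No coverage of histories or agent states is required. The concentrability assumption of Lambrechts et al. (2025) implies $d^\pi\le C\mu$ for their comparator, with uniform exploration.

## 3. Anchored Actor-Critic Algorithm

### 3.1. Asymmetric Critic

The algorithm maintains a set $\mathcal B\subseteq\mathcal Z$ of *anchors*, which are nodes that it actually runs. Let $\Lambda=4n$. A *weight* is a vector $c\in\mathbb R^{\mathcal B}$ with $\sum_bc_b=1$ and $\|c\|_1\le\Lambda$. A *weight map* assigns a weight $c(z)$ to every node and represents the family
$$h^z=\sum_{b\in\mathcal B}c_b(z)\,\mathcal Q^b.$$
We write $\rho_c^z$ and $J_c$ for its residual and predicted return. The functions $\mathcal Q^b$ are unknown, but they can be sampled without bias.

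Each critic $g\in\mathcal G$ proposes a weight map, with ties broken in a fixed way:
$$c^g(z)\in\operatorname*{arg\,min}_{\text{weights }c}\Big\|g(z)-\sum_bc_b\,g(b)\Big\|_\infty.\tag{3}$$
Proposals are checked with the tests $\mathcal T=\{\operatorname{sign}(f-f'):f,f'\in\mathcal F\}$.

Given a sampling distribution $\nu$, we collect three batches of $N$ independent episodes for each anchor $b$.

1. Reach $X\sim\nu$, then run the controller from $b$.
2. Reach $X\sim\nu$, observe $O'$, take a uniform action $A'$, then run the controller from $b$.
3. Observe $O_0$, take a uniform action $A_0$, then run the controller from $b$.

Each episode gives a sampled return $Y$, counted from $X$ in the first two batches and from time zero in the third. Let $\widehat{\mathbb E}^{\,i}_b$ be the average over batch $i$, and let $v_b^z(o,a)=\sum_{z'}U(a,z'\mid z,o)\,c_b(z')$. Define
$$\widehat L(c,z,w)=\sum_b\Big(c_b(z)\,\widehat{\mathbb E}^{\,1}_b[w(X)Y]-|\mathcal A|\,\widehat{\mathbb E}^{\,2}_b\big[w(X)\,v_b^z(O',A')\,Y\big]\Big),$$
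$$\widehat J(c,z)=|\mathcal A|\sum_b\widehat{\mathbb E}^{\,3}_b\big[v_b^z(O_0,A_0)\,Y\big].$$
Both are linear in $c$. Since $\sum_{a,b}v_b^z(o,a)=1$, their means are $\mathbb E_\nu[w\rho_c^z]$ and $J_c(z)$. The same episodes thus serve all nodes.

### 3.2. Actor-Critic Algorithm

The critic is fitted by solving a finite zero-sum game against the tests. If no fit is good, the opponent's optimal strategy indicates which anchors are missing.

> **Algorithm 1. Anchored actor-critic**
>
> **Input:** integers $N,M\ge1$ and any node $z_0$. Set $K=2\lceil n\log_2(nN)\rceil+1$ and $\mathcal B=\{z_0\}$.
>
> **For** $k=1,\dots,K$:
>
> 1. **Data.** Collect fresh batches with $\nu=\mu_k$, where
> $$\mu_k=\Big(1-\frac{k-1}{2K}\Big)\mu+\frac1{2K}\sum_{i=1}^{k-1}d^{z_i}.$$
> 2. **Critic.** Consider the game with payoff $\widehat L(c^g,z,w)$, minimized over $g\in\mathcal G$ and maximized over $(z,w)\in\mathcal Z\times\mathcal T$. Compute optimal mixed strategies $\alpha_k$ and $\lambda_k$ for the two players. Set $c_k=\sum_g\alpha_k(g)c^g$.
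> 3. **Actor.** Choose $z_k\in\arg\max_z\widehat J(c_k,z)$. Estimate $J(z_k)$ from $N$ fresh sampled returns.
> 4. **Anchors.** Repeat $M$ times: independently draw $(Z,w)\sim\lambda_k$ and $X\sim\mu_k$, observe $O'$, draw $(A',Z')\sim U(\cdot\mid Z,O')$, and add $Z$ and $Z'$ to $\mathcal B$.
>
> **Return** the node $\hat z\in\{z_1,\dots,z_K\}$ with the best estimated return.

The algorithm uses at most $8K^2MN$ episodes and reads at most one state in each.

## 4. Finite-Time Analysis

### 4.1. Linear Structure of Realizable Critics

**Theorem 1 (Realizable Q-functions are nearly linear).** *There are an integer $r<n$ and maps $\varphi:\mathcal X\to[-1,1]^r$ and $y:\mathcal D\to[-1,1]^r$ such that*
$$\|D-\langle y(D),\varphi\rangle\|_\infty\le8n\,\epsilon_{\rm app}\qquad\text{for all }D\in\mathcal D.$$

The proof is in Appendix B. The features $\varphi$ are unknown to the learner. The theorem says nothing about the other members of $\mathcal F$ or their backups, which is why the algorithm combines true Q-functions rather than fitted ones.

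### 4.2. Finite-Time Bound for Arbitrary Critics

**Theorem 2 (Global optimality).** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every mixture of nodes $\pi$ and every $C\ge0$,*
$$(1-\gamma)\big(J(\pi)-J(\hat z)\big)\le n(2C+5nK)\big(\epsilon_{\rm stat}+\epsilon_{\rm anchor}+68n^2\epsilon_{\rm app}\big)+4n^2\epsilon_{\rm cov}(\pi,C),$$
*where*
$$\epsilon_{\rm stat}=44n\sqrt{\frac{|\mathcal A|\big(\kappa+2n+\log(32K^2M/\delta)\big)}{N}},\qquad\epsilon_{\rm anchor}=\frac{2\log(2K/\delta)}{M},$$
$$\kappa=\min\big\{\log(|\mathcal G||\mathcal Z|),\ |\mathcal O|\log(4|\mathcal A|KM)\big\}.$$

The proof is in Appendix C. The term $\epsilon_{\rm stat}$ is the error of the batch averages, and $\epsilon_{\rm anchor}$ accounts for useful anchors that were not drawn. There is no aliasing term and no actor regression term.

For recurrent actors and critics, $\kappa$ is at most their total number of bits, so the bound does not depend on $|\mathcal S|$ or $|\mathcal O|$. The second expression for $\kappa$ does not depend on the controller, which allows us to compete with all history-dependent policies. Below, $\widetilde O$ hides logarithmic factors.

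**Corollary 1 (History-dependent policies).** *Fix $C\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose that $\mathcal F$ approximates within $\epsilon_{\rm app}$ the value of taking $a$ in $s$ and then starting any history-dependent policy. An asymmetric learner using*
$$\widetilde O\!\left(\frac{n^7(C+n^2)^3\,|\mathcal A|\,(n+|\mathcal O|)}{(1-\gamma)^3\epsilon^3}\right)$$
*episodes returns, with probability at least $1-\delta$, a policy $\hat z$ such that*
$$J(\hat z)\ge J(\pi)-\epsilon-\widetilde O\!\left(\frac{n^3(C+n^2)}{1-\gamma}\right)\epsilon_{\rm app}$$
*for every history-dependent policy $\pi$ with $d^\pi\le C\mu$.*

If a Lipschitz parametric class represents these values exactly, a finer discretization makes the last term smaller than $\epsilon$ at a logarithmic cost in $n$.

### 4.3. Finite-Time Bound for Linear Critics

With known linear features, the learner can explore by itself.

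**Theorem 3 (No coverage for linear critics).** *Let $\phi:\mathcal X\to\mathbb R^p$ be known, with $\|\phi\|_2\le1$, and let $B\ge1$. Suppose that every rule satisfies $\mathcal Q^u=\langle\phi,\beta^u\rangle$ with $\|\beta^u\|_2\le B$. For $\epsilon,\delta\in(0,1)$, an asymmetric learner finds $\hat z$ with $J(\hat z)\ge\max_zJ(z)-\epsilon$, with probability at least $1-\delta$, using*
$$\operatorname{poly}\big(p,B,|\mathcal A|,|\mathcal O|,(1-\gamma)^{-1},\epsilon^{-1},\log(1/\delta)\big)$$
*episodes. If $z\mapsto\beta^z$ belongs to a known finite class $\mathcal G$, then $|\mathcal O|$ can be replaced by $\log(|\mathcal G||\mathcal Z|)$.*

The algorithm and proof are in Appendix D. The features do not involve the memory. With a sufficiently deep universal controller, the output is near-optimal among all history-dependent policies.

### 4.4. Lower Bounds

**Theorem 4 (States and coverage are needed).** *Let $L\ge2$ and $\gamma=1-1/L$. There are two families of POMDPs, with two actions and one observation, with the following properties.*

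1. *In the first, all Q-functions are linear in $4(L+1)$ known one-hot features, and an optimal policy satisfies $d^{\pi^*}\le4\mu$ under uniform exploration. Every symmetric learner using fewer than $2^{L-1}$ episodes has expected suboptimality at least $1/16$ on some member.*
2. *In the second, for any $\epsilon_{\rm app}\in(0,1/2)$, one class with $n=O(L\log(1/\epsilon_{\rm app}))$ approximates all Q-functions. The same lower bound holds for every asymmetric learner.*

The proof is in Appendix E. The constructions are variants of the standard locks and trees (Krishnamurthy et al., 2016). An exponential benefit of states in tabular problems already follows from that work and Lee et al. (2023). We include Theorem 4 to show that our hypotheses do not make the problem easy by themselves.

### 4.5. Discussion

The proof of Theorem 2 uses the state in one place. The residual of an anchored critic is a multiple of a difference of true Q-functions, so some test in $\mathcal T$ nearly matches its sign. Evaluating that test at the state measures the norm of the residual, and this norm transfers to every covered policy. A symmetric learner measures only averages over the states compatible with its history, in which errors of opposite signs can cancel.

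The results have three limitations. First, our approximation error is uniform over states and rules. This is stronger than the on-policy error of Lambrechts et al. (2025), and Theorem 1 shows that it is a real restriction. Second, the algorithms optimize globally instead of following gradients. Tabular POMDPs satisfy the hypothesis of Theorem 3, and planning in them is PSPACE-hard (Papadimitriou & Tsitsiklis, 1987), so a general polynomial-time version should not be expected. Third, we have not optimized the exponents.

## 5. Conclusion

A realizable asymmetric critic makes optimal history-dependent behavior learnable from polynomially many episodes. Linear critics need no further assumption, and arbitrary critics need only coverage of environment states and actions. Two questions remain. One is whether realizability for the actor's own nodes suffices, without their randomized combinations. The other is whether anchors can be selected by local updates in useful classes of environments.

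## References

- Agarwal, A., Kakade, S., Lee, J., Mahajan, G. On the theory of policy gradient methods. *JMLR*, 2021.
- Angluin, D. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- Awerbuch, B., Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Bagnell, J. A., Kakade, S., Ng, A., Schneider, J. Policy search by dynamic programming. *NeurIPS*, 2003.
- Baisero, A., Amato, C. Unbiased asymmetric reinforcement learning under partial observability. *AAMAS*, 2022.
- Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., Varricchio, S. Learning functions represented as multiplicity automata. *JACM*, 2000.
- Cai, Y., Liu, X., Oikonomou, A., Zhang, K. Provable partially observable reinforcement learning with privileged information. *NeurIPS*, 2024.
- Cayci, S., He, N., Srikant, R. Finite-time analysis of natural actor-critic for POMDPs. *SIMODS*, 2024.
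- Golowich, N., Liu, A., Shetty, A. Provably learning from modern language models via low logit rank. Preprint, 2025.
- Goreinov, S., Tyrtyshnikov, E. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- Kakade, S., Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Karimi, S., Tan, X. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888, 2025.
- Krishnamurthy, A., Agarwal, A., Langford, J. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- Krishnamurthy, A., Li, G., Sekhari, A. The role of environment access in agnostic reinforcement learning. *COLT*, 2025.
- Lambrechts, G., Ernst, D., Mahajan, A. A theoretical justification for asymmetric actor-critic algorithms. *ICML*, 2025.
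- Lee, J., Agarwal, A., Dann, C., Zhang, T. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.
- Liu, A., Moitra, A. Model stealing for any low-rank language model. *STOC*, 2025.
- Louette, A., et al. Memory-state critic for asymmetric actor-critic with application to vision-based pursuit-evasion. arXiv:2610.03830, 2026.
- Papadimitriou, C., Tsitsiklis, J. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.
- Pinto, L., Andrychowicz, M., Welinder, P., Zaremba, W., Abbeel, P. Asymmetric actor critic for image-based robot learning. *RSS*, 2018.
- Smallwood, R., Sondik, E. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 1973.
- Uehara, M., Sekhari, A., Lee, J., Kallus, N., Sun, W. Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS*, 2022.
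- Wang, R., Foster, D., Kakade, S. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.
- Weisz, G., György, A., Szepesvári, C. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.
- Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A. Preliminary Lemmas

Fix $0<\tau\le W$. For a finite set $\mathcal Y\subseteq[-W,W]^r$, let $\operatorname{vol}(\mathcal Y)$ be the largest absolute determinant of $r$ vectors from $\mathcal Y\cup\{\tau e_1,\dots,\tau e_r\}$. Call a vector $y$ *new for $\mathcal Y$* if $\operatorname{vol}(\mathcal Y\cup\{y\})>2\operatorname{vol}(\mathcal Y)$. When $r=0$, no vector is new.

**Lemma A.1 (Volumes).**

1. *If $y$ is not new for $\mathcal Y$, then $y=\sum_ja_jy_j+e$ with $y_j\in\mathcal Y$, $\sum_j|a_j|\le2r$ and $\|e\|_1\le2r\tau$.*
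2. *In an increasing sequence of such sets, at most $r\log_2(rW/\tau)$ steps add a new vector.*
3. *Every finite subset of $\mathbb R^r$ contains at most $r$ vectors that express all its elements with coefficients in $[-1,1]$.*

*Proof.* We have $\tau^r\le\operatorname{vol}(\mathcal Y)\le(rW)^r$, where the upper bound follows from Hadamard's inequality. The volume is nondecreasing in $\mathcal Y$, which gives the second claim.

For the first, expand $y$ in a basis attaining $\operatorname{vol}(\mathcal Y)$. By Cramer's rule, all coefficients lie in $[-2,2]$. Collect the multiples of the vectors $\tau e_i$ in $e$.

For the third, choose from the set a basis of its span with maximal volume, and apply Cramer's rule. ∎

**Lemma A.2 (Residuals of anchored critics).** *Let $c$ be a weight map with any norm bound $\Lambda>1$, and let $h$ be its family. For every $z$, there are rules $u^+,u^-$ with*
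$$(\mathsf Th)^z=\tfrac{\Lambda+1}2\mathcal Q^{u^+}-\tfrac{\Lambda-1}2\mathcal Q^{u^-}.$$
*Moreover, $\rho_c^z\in\Lambda\mathcal D$.*

*Proof.* Split $c(z)$ into its positive and negative parts, and add $(\Lambda-\|c(z)\|_1)/2$ to the same coordinate of both. This gives probability vectors $p^\pm(z)$ with
$$c(z)=\tfrac{\Lambda+1}2p^+(z)-\tfrac{\Lambda-1}2p^-(z).$$
The first claim then holds for $u^\pm(a,b\mid o)=\sum_{z'}U(a,z'\mid z,o)\,p^\pm_b(z')$.

Similarly, $h^z=\frac{\Lambda+1}2\mathcal Q^{\tilde u^+}-\frac{\Lambda-1}2\mathcal Q^{\tilde u^-}$ for the rules $\tilde u^\pm=\sum_bp_b^\pm(z)\,U(\cdot\mid b,\cdot)$. Therefore
$$\frac{\rho_c^z}{\Lambda}=\tfrac{\Lambda+1}{2\Lambda}\big(\mathcal Q^{\tilde u^+}-\mathcal Q^{u^+}\big)+\tfrac{\Lambda-1}{2\Lambda}\big(\mathcal Q^{u^-}-\mathcal Q^{\tilde u^-}\big),$$
which belongs to the convex set $\mathcal D$. ∎

## B. Proof of the Linear Structure

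Let $\zeta=8n\epsilon_{\rm app}$. Let $\Delta_k$ be the maximum of $|\det[D_i(x_j)]_{i,j\le k}|$ over $D_i\in\mathcal D$ and $x_j\in\mathcal X$, with $\Delta_0=1$.

Choose functions and points attaining $\Delta_n$, and restrict $\mathcal D$ to these points. The resulting subset of $\mathbb R^n$ contains the convex hull of the vectors $\pm(D_i(x_j))_j$, whose volume is $2^n\Delta_n/n!$. It is covered by at most $4^n$ cubes of side $4\epsilon_{\rm app}$, centered at the restrictions of $f-f'$ for $f,f'\in\mathcal F$. Hence
$$\Delta_n\le n!\,(8\epsilon_{\rm app})^n\le\zeta^n.$$
There is thus a smallest $r<n$ with $\Delta_{r+1}\le\zeta\Delta_r$. By minimality, $\Delta_r>0$.

Now let $D_1,\dots,D_r$ and $x_1,\dots,x_r$ attain $\Delta_r$, and set $\varphi=(D_1,\dots,D_r)$. For $D\in\mathcal D$, let $y(D)$ solve $\langle y(D),\varphi(x_j)\rangle=D(x_j)$ for all $j\le r$. Cramer's rule and maximality give $y(D)\in[-1,1]^r$.

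Append the row $D$ and any column $x$ to this matrix, and subtract $\sum_iy_i(D)D_i$ from the last row. The absolute determinant equals $\Delta_r\,|D(x)-\langle y(D),\varphi(x)\rangle|$. It is at most $\Delta_{r+1}\le\zeta\Delta_r$, which proves Theorem 1. ∎

## C. Proof of the Finite-Time Bound for Arbitrary Critics

Let $r,\varphi,y$ be given by Theorem 1, and set
$$\zeta=8n\epsilon_{\rm app},\qquad\tau=\frac1N,\qquad\ell=\kappa+2n+\log\frac{32K^2M}{\delta},\qquad\sigma=\sqrt{\frac{|\mathcal A|\ell}{N}},$$
$$\eta=44n\sigma+\epsilon_{\rm anchor}+68n^2\epsilon_{\rm app}.$$
We may assume $\sigma\le1$, since the bound is otherwise trivial. Then $K\ge3$ and $\tau\le\sigma$. We use Lemma A.1 with this $\tau$ and $W=1$. Let $\mathcal B_k$ be the anchor set at the start of round $k$, so that $|\mathcal B_k|\le2KM$.

**Step 1: concentration.** We show that, with probability at least $1-\delta/2$, in every round,
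$$\big|\widehat L(c,z,w)-\mathbb E_{\mu_k}[w\rho_c^z]\big|\le5\Lambda\sigma,\qquad\big|\widehat J(c,z)-J_c(z)\big|\le3\Lambda\sigma\tag{4}$$
for all $z$, all $w\in\mathcal T$ and all convex combinations $c$ of the maps $c^g$, and the estimate of $J(z_k)$ has error at most $\sigma$.

Condition on the earlier rounds. This fixes $\mu_k$, $\mathcal B_k$ and the maps $c^g$. By Hoeffding's inequality, each average $\widehat{\mathbb E}^{\,1}_b[wY]$ has error at most $2\sigma$, except with probability $2e^{-\ell}$. These errors contribute at most $2\Lambda\sigma$ to $\widehat L$. Conditionally on $z_k$, the estimate of $J(z_k)$ likewise has error at most $\sigma$, except with probability $2e^{-\ell}$.

Next, fix $w$ and a function $v$ with $\sum_{a,b}|v_b(o,a)|\le\Lambda$ for every $o$. The variables $|\mathcal A|\,w(X)v_b(O',A')Y$ in the second batches are independent and bounded by $|\mathcal A|\Lambda$. The law of $O'$ is the same for every $b$, so their second moments sum to at most
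$$N|\mathcal A|\,\mathbb E\sum_{a,b}v_b(O',a)^2\le N|\mathcal A|\Lambda^2.$$
By Bernstein's inequality, their sum divided by $N$ has error at most $\sqrt2\Lambda\sigma+\frac43\Lambda\sigma^2\le3\Lambda\sigma$, except with probability $2e^{-\ell}$. The same argument applies to the third batches.

These errors are linear in $v$, so it suffices to control a set whose convex hull contains every relevant $v^z$. One such set is indexed by $\mathcal G\times\mathcal Z$. Another consists of the $(2|\mathcal A||\mathcal B_k|)^{|\mathcal O|}$ vertices of the product of $\ell_1$-balls. The smaller set has at most $e^\kappa$ elements. Each round therefore involves at most $8KM4^ne^\kappa$ events, and a union bound proves the claim.

**Step 2: a round in which nothing is new.** Let $D_z=\mathcal Q^z-\mathcal Q^{z_0}$. Call a node $z$ *new in round $k$* if $y(D_z)$ is new for $\{y(D_b):b\in\mathcal B_k\}$.

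Let $\theta_k$ be the conditional probability that one draw in the anchor step produces a new $Z$ or a new $Z'$. If $\theta_k>\log(2K/\delta)/M$, then all $M$ draws miss with probability at most $\delta/(2K)$. Thus, with probability at least $1-\delta/2$, every round that adds no new node has $2\theta_k\le\epsilon_{\rm anchor}$. We work on this event and that of Step 1.

For $i\ge1$, also define
$$\mathcal Y_i=\big\{\mathbb E_{d^{z_i}}[w\varphi]:w\in\{-1,1\}^{\mathcal X}\big\}\subseteq[-1,1]^r.$$
By Lemma A.1, at most $n\log_2(nN)$ rounds add a new node. At most as many rounds have a vector in $\mathcal Y_k$ that is new for $\bigcup_{i<k}\mathcal Y_i$. By the choice of $K$, some round has neither property. Fix such a round $k$, and write $\rho^z=\rho^z_{c_k}$.

**Step 3: an accurate critic proposes accurate weights.** Let $g^*\in\mathcal G$ satisfy $\|g^*(z)-\mathcal Q^z\|_\infty\le\epsilon_{\rm app}$ for all $z$. Write $c^*=c^{g^*}$ and
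$$e(z)=\Big\|\mathcal Q^z-\sum_bc^*_b(z)\mathcal Q^b\Big\|_\infty.$$
If $z$ is not new, Lemma A.1 and Theorem 1 give anchors $b_j$ and coefficients with $\sum_j|a_j|\le2r$ such that
$$\Big\|D_z-\sum_ja_jD_{b_j}\Big\|_\infty\le(1+2r)\zeta+2r\tau\le2n(\zeta+\tau).$$
The coefficients of $\mathcal Q^{z_0}+\sum_ja_jD_{b_j}$ form a weight, since they sum to one and have $\ell_1$-norm at most $1+4r\le\Lambda$.

Replacing $g^*$ by the true Q-functions changes the objective in (3) by at most $(1+\Lambda)\epsilon_{\rm app}$. Therefore $e(z)\le2n(\zeta+\tau)+2(1+\Lambda)\epsilon_{\rm app}$ when $z$ is not new. For every $z$, comparing with the weight concentrated on $z_0$ gives $e(z)\le1+(1+\Lambda)\epsilon_{\rm app}$. In both cases,
$$e(z)\le\mathbf 1\{z\text{ is new}\}+26n^2\epsilon_{\rm app}+2n\tau.\tag{5}$$

**Step 4: every residual is small under $\mu_k$.** Let $(Z,Z')$ be drawn as in the anchor step. Since the true Q-functions have zero residual,
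$$\|\rho_{c^*}^z\|_{\mu_k}\le e(z)+\mathbb E[e(Z')\mid Z=z].$$
Let $V_k$ be the value of the game. Optimality of $\lambda_k$, together with (4) and (5), gives
$$V_k\le\mathbb E_{\lambda_k}\big[\widehat L(c^*,Z,w)\big]\le2\theta_k+52n^2\epsilon_{\rm app}+4n\tau+5\Lambda\sigma.$$
Optimality of $\alpha_k$ gives $\widehat L(c_k,z,w)\le V_k$ for all $z$ and $w$.

By Lemma A.2, $\rho^z=\Lambda(\mathcal Q^u-\mathcal Q^{u'})$ for two rules. Let $f,f'\in\mathcal F$ approximate these Q-functions, and take $w=\operatorname{sign}(f-f')$. Pointwise,
$$w\rho^z\ge\Lambda\big(|f-f'|-2\epsilon_{\rm app}\big)\ge|\rho^z|-4\Lambda\epsilon_{\rm app}.$$
Using (4) again, we conclude that
$$\max_z\|\rho^z\|_{\mu_k}\le V_k+5\Lambda\sigma+4\Lambda\epsilon_{\rm app}\le\eta.\tag{6}$$

**Step 5: removing the correlation between state and memory.** In (1), the node $Z$ is correlated with $X$, so we need to bound the residuals of all nodes at once. Apply the third part of Lemma A.1 to the vectors $y(\rho^z/\Lambda)$. With Theorem 1, this gives a set $I$ of at most $r$ nodes such that
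$$|\rho^z(x)|\le\sum_{z'\in I}|\rho^{z'}(x)|+(r+1)\Lambda\zeta\qquad\text{for all }z,x.$$
By (1), every mixture of nodes $\pi'$ then satisfies
$$(1-\gamma)\,|J_{c_k}(\pi')-J(\pi')|\le n\Big(\max_z\|\rho^z\|_{d^{\pi'}}+\Lambda\zeta\Big).\tag{7}$$

**Step 6: transfer to the comparator and to the actor.** We have $\mu\le2\mu_k$ and $\rho^z\in\Lambda\mathcal D$. Equations (2) and (6) give
$$\|\rho^z\|_{d^\pi}\le2C\eta+\Lambda\epsilon_{\rm cov}(\pi,C).\tag{8}$$

The policy $z_k$ need not be covered by $\mu$, so we use the choice of round instead. For $D\in\mathcal D$, some $m\in\mathcal Y_k$ satisfies $\|D\|_{d^{z_k}}\le\langle y(D),m\rangle+\zeta$. For $m'\in\mathcal Y_i$ with $i<k$,
$$|\langle y(D),m'\rangle|\le\|D\|_{d^{z_i}}+\zeta\le2K\|D\|_{\mu_k}+\zeta.$$
Since $m$ is not new, Lemma A.1 yields $\|D\|_{d^{z_k}}\le4nK\|D\|_{\mu_k}+2n(\zeta+\tau)$. Taking $D=\rho^z/\Lambda$,
$$\|\rho^z\|_{d^{z_k}}\le4nK\eta+2n\Lambda(\zeta+\tau).\tag{9}$$

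By (4) and the choice of $z_k$, we have $J_{c_k}(\pi)\le J_{c_k}(z_k)+6\Lambda\sigma$. The final selection gives $J(\hat z)\ge J(z_k)-2\sigma$. Apply (7) to $\pi$ and to $z_k$, and insert (8) and (9). Since $\Lambda(\zeta+\tau)\le\eta/2$ and $(6\Lambda+2)\sigma\le\eta$, we obtain
$$(1-\gamma)\big(J(\pi)-J(\hat z)\big)\le n\eta\,(2C+4nK+n+2)+4n^2\epsilon_{\rm cov}(\pi,C).$$
As $n+2\le nK$, Theorem 2 follows. ∎

**Proof of Corollary 1.** Use the universal controller of depth $H$, with $\mathcal G$ the set of all maps. Every rule defines a history-dependent policy, so the approximation error is at most $\epsilon_{\rm app}$.

Given $\pi$, draw in advance its action at every history of the first $H$ steps. This defines a mixture of nodes $\pi_H$ that agrees with $\pi$ during those steps. Hence $J(\pi_H)\ge J(\pi)-\gamma^H$, and $\epsilon_{\rm cov}(\pi_H,C)\le\gamma^H$ by (2). Choose $H$ with $5n^2\gamma^H\le(1-\gamma)\epsilon/2$, so that these two losses total at most $\epsilon/2$.

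Let $\Gamma=n(C+n^2)/(1-\gamma)$. The two sampling terms contribute at most $\epsilon/2$ for
$$N=\widetilde O\big(n^2\Gamma^2|\mathcal A|(n+|\mathcal O|)/\epsilon^2\big),\qquad M=\widetilde O(\Gamma/\epsilon).$$
Substituting in $8K^2MN$ gives the stated number of episodes. ∎

## D. Proof of the Finite-Time Bound for Linear Critics

The algorithm is optimistic, as in Jiang et al. (2017). It also turns detected failures of linearity into constraints on the critic, an idea used for MDPs by Weisz et al. (2023). Here each constraint applies to all nodes at once, which removes the dependence on memory.

Let $\mathcal G$ be the set of all maps from $\mathcal Z$ to the ball of radius $B$, or the members of the given finite class that take values in this ball. It contains $g^*:z\mapsto\beta^z$. Write $\rho_g^z$ and $J_g$ for the residual and predicted return of the family $h^z=\langle\phi,g(z)\rangle$. Fix a node $z_0$, and define $\lambda$ by
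$$\sqrt\lambda=\frac{(1-\gamma)\epsilon}{178p^2B}.$$
Choose an integer $K=O(p\log(p/\lambda))$ with
$$K>p\log_2(1+K/\lambda)+3p\log_2(6pK/\lambda^{3/2}),\tag{10}$$
and let $\xi=\lambda^2/K$.

**Algorithm.** All estimates below have error at most $\xi$, measured by the sum of absolute errors over their entries. We count the required episodes at the end.

First estimate $J_g(z)$ for all $g,z$. Start with an empty set $\mathcal V\subset\mathbb R^{2p+1}$ of constraints. Round $k=1,\dots,K$ proceeds as follows.

1. Choose $(z_k,g_k)$ maximizing the estimate of $J_g(z)$, subject to
$$\|\hat m_i(g,z')\|_2\le\xi,\qquad\big|\langle\hat v,(1,g(z_0),g(z'))\rangle\big|\le13B\sqrt\lambda\tag{11}$$
for all $1\le i<k$, $\hat v\in\mathcal V$ and $z'\in\mathcal Z$.
2. Write $d_k=d^{z_k}$. Estimate $J(z_k)$. Form estimates $\hat m_k(g,z)$ of $\mathbb E_{X\sim d_k}[\phi(X)\rho_g^z(X)]$ for all $g,z$, and the empirical estimate $\hat G_k$ of $G_k=\mathbb E_{d_k}[\phi\phi^\top]$.
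3. Let $\Sigma_k=\lambda I+\sum_{i<k}\hat G_i$. If $\operatorname{tr}(\Sigma_k^{-1}\hat G_k)\le1$, add to $\mathcal V$ empirical estimates of the vectors $v_{k,1},\dots,v_{k,p}$ defined next.

The output is the node $z_k$ with the best estimated return.

By Lemma A.1, there are nodes $b_1,\dots,b_p$ and functions $\omega_l:\mathcal Z\to[-1,1]$ with
$$g_k(z)=g_k(z_0)+\sum_{l=1}^p\omega_l(z)\big(g_k(b_l)-g_k(z_0)\big).$$
For $\beta,\beta'\in\mathbb R^p$, let
$$F_l^{\beta,\beta'}(x,z)=\mathbb E\Big[(1-\gamma)R+\gamma\big\langle\phi(X'),\beta+\omega_l(Z')(\beta'-\beta)\big\rangle\,\Big|\,x,z\Big].$$
For independent $(X,Z)\sim d_k$ and $\tilde X_i\sim d_i$, define the linear functional
$$\mathcal N_k(F)=\mathbb E[F(X,Z)]-\sum_{i<k}\mathbb E\big[\phi(X)^\top\Sigma_k^{-1}\phi(\tilde X_i)\,F(\tilde X_i,Z)\big].$$
The vector $v_{k,l}$ is defined by $\mathcal N_k(F_l^{\beta,\beta'})=\langle v_{k,l},(1,\beta,\beta')\rangle$.

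Each of its entries is the mean of an observable variable bounded by $2K/\lambda$. To sample it, take one transition from each of $d_1,\dots,d_k$. For each transition, draw $(A',Z')\sim U(\cdot\mid Z,O')$ after the episode, using the node $Z$ sampled from $d_k$.

**The functional nearly vanishes on linear functions.** Suppose that the trace condition holds in round $k$. Then $\operatorname{tr}(\Sigma_k^{-1}G_k)\le1+\xi/\lambda\le2$, so
$$\mathbb E\|\Sigma_k^{-1}\phi(X)\|_2\le2/\sqrt\lambda.$$
For $F(x,z)=\langle\phi(x),\beta(z)\rangle$, we have
$$\mathcal N_k(F)=\mathbb E\Big[\phi(X)^\top\Sigma_k^{-1}\Big(\Sigma_k-\sum_{i<k}G_i\Big)\beta(Z)\Big].$$
The matrix in parentheses has operator norm at most $\lambda+K\xi\le2\lambda$. Thus
$$|\mathcal N_k(F)|\le4\sqrt\lambda\,\max_z\|\beta(z)\|_2.\tag{12}$$

**The true critic is always feasible.** Its residual is zero, so it satisfies the first constraint in (11).

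For $(\beta,\beta')=(\beta^{z_0},\beta^{z'})$, the function $F_l^{\beta,\beta'}$ is the backup of the weight map $(1-\omega_l,\omega_l)$ on the anchors $z_0,z'$. These weights have $\ell_1$-norm at most $3$. By Lemma A.2, $F_l^{\beta,\beta'}(\cdot,z)=2\mathcal Q^{u^+}-\mathcal Q^{u^-}$, which is linear with coefficient norm at most $3B$. By (12), the left side of the second constraint is at most $12B\sqrt\lambda+B\xi\le13B\sqrt\lambda$.

Consequently, in every round,
$$J_{g_k}(z_k)\ge\max_zJ(z)-2\xi.\tag{13}$$

**Some round has a small residual.** When the trace condition fails, $\det\Sigma_{k+1}\ge2\det\Sigma_k$. This happens at most $p\log_2(1+K/\lambda)$ times.

Apply Lemma A.1 to $\mathcal V$ with $r=2p+1\le3p$, $W=2K/\lambda$ and $\tau=\sqrt\lambda$. By (10), there is a round $k$ in which the trace condition holds and no added vector is new for the earlier constraints. In this round, Lemma A.1 and (11) give, for all $l$ and $z'$,
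$$\big|\langle v_{k,l},(1,g_k(z_0),g_k(z'))\rangle\big|\le6p\cdot13B\sqrt\lambda+6pB\sqrt\lambda+B\xi\le85pB\sqrt\lambda.$$
The backup of the family defined by $g_k$ is
$$\sum_{l=1}^pF_l^{g_k(z_0),\,g_k(b_l)}-(p-1)F_1^{g_k(z_0),\,g_k(z_0)}.$$
Applying (12) to the family itself, we get
$$|\mathcal N_k(\rho_{g_k})|\le4B\sqrt\lambda+(2p-1)\,85pB\sqrt\lambda\le170p^2B\sqrt\lambda.$$

By (11), $\|\mathbb E_{d_i}[\phi\rho_{g_k}^z]\|_2\le2\xi$ for all $i<k$ and all $z$. Conditioning on $(X,Z)$, the sum subtracted in $\mathcal N_k(\rho_{g_k})$ therefore has absolute value at most $(2/\sqrt\lambda)\cdot2K\xi\le4\sqrt\lambda$. Hence
$$\big|\mathbb E_{d_k}[\rho_{g_k}^Z(X)]\big|\le174p^2B\sqrt\lambda.$$
Combining this with (1), (13) and the final selection gives
$$\max_zJ(z)-J(\hat z)\le\frac{174p^2B\sqrt\lambda}{1-\gamma}+4\xi\le\epsilon.$$

**Number of episodes.** Use fresh episodes for each estimate. All estimated entries are means of variables bounded by a polynomial in $B$, $K$ and $1/\lambda$.

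For finite $\mathcal G$, Hoeffding's inequality and a union bound over $\mathcal G\times\mathcal Z$ give the required accuracy with polynomially many episodes.

When $\mathcal G$ contains all maps, $J_g(z)$ and $\mathbb E_{d_i}[\phi\rho_g^z]$ are known linear functions, with coefficients bounded by $B$, of the entries of
$$G_i,\quad\mathbb E_{d_i}[\phi R],\quad\mathbb E_{d_i}\big[\mathbf 1\{O'=o\}\phi(X)\phi(S',a)^\top\big],\quad\mathbb E\big[\mathbf 1\{O_0=o\}\phi(S_0,a)\big].$$
Estimating these $O(p^2|\mathcal O||\mathcal A|)$ means per round to inverse-polynomial accuracy gives accuracy $\xi$ uniformly in $g$ and $z$. This proves Theorem 3. ∎

## E. Proof of the Lower Bounds

Both families are indexed by a word $j\in\{0,1\}^L$, which we draw uniformly. Note that $\gamma^L\ge1/4$. Let $P_j(\pi)$ be the probability that the first $L$ actions of $\pi$ spell $j$.

**First family.** The states are $(t,b)$ with $0\le t\le L$ and $b\in\{0,1\}$, and the initial state is $(0,1)$. For $t<L$, action $j_{t+1}$ leads to $(t+1,b)$. The other action leads to $(t+1,b')$ for a fresh fair bit $b'$. The states $(L,b)$ are absorbing and give reward $b$ at every step. All other rewards are zero.

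The return is $J(\pi)=\gamma^L(1+P_j(\pi))/2$, so the suboptimality is at least $(1-P_j(\pi))/8$. One-hot features on the $4(L+1)$ state-action pairs represent every Q-function. An optimal policy keeps $b=1$, while the uniform policy has $b=1$ with probability at least $1/2$ at every time. Hence $d^{\pi^*}\le4\mu$.

In an episode that does not spell $j$, a symmetric learner sees zero rewards until time $L$, and then rewards equal to one fresh fair bit.

**Second family.** The states are the binary words of length at most $L$, starting from the empty word. Each action appends a bit. Words of length $L$ are absorbing, and only the word $j$ gives reward one. The suboptimality is at least $(1-P_j(\pi))/4$.

Every Q-function is supported on the $L+2$ state-action pairs along the path to $j$. Specifying $j$ and these values to accuracy $\epsilon_{\rm app}$ takes $O(L\log(1/\epsilon_{\rm app}))$ bits.

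In an episode that does not spell $j$, even an asymmetric learner sees only its own actions and zero rewards.

**Common argument.** In each family, couple the learner with a run in which every episode returns the uninformative feedback just described. The two runs agree until the word $j$ is played.

Suppose that the learner uses at most $E$ episodes. In the uninformative run, the words it plays, and one further word drawn from its output policy, are independent of $j$. They include $j$ with probability at most $(E+1)2^{-L}$. Thus its true output $\hat\pi$ satisfies $\mathbb E[P_j(\hat\pi)]\le(E+1)2^{-L}$, which is at most $1/2$ when $E<2^{L-1}$.

The expected suboptimality is then at least $1/16$ on average over $j$, and hence for some $j$. This proves Theorem 4. ∎
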